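# On the Noise-Stable Isomorphism of Multivariate Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geiger and Koch showed that the information dimension rate of a stationary multivariate Gaussian process is the average rank of its spectral density. This paper shows that, for Gaussian processes with bounded spectral densities, this number is a complete invariant for noise-stable stationary coding. A code is called stable if mixing its input with an independent copy at relative amplitude σ changes its output by $O(\sigma^\alpha)$ in root mean square, for every α < 1. We prove that two such processes are related by an invertible, deterministic, shift-commuting code that is stable in both directions if, and only if, their information dimension rates agree. The processes may have different numbers of components, and their spectra may occupy disjoint measurable sets. As a corollary, one such process can be generated from another by a stable code exactly when its information dimension rate is not larger.

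## I. Introduction

In 1949, Shannon [1] described analog modulation as a mapping between signal spaces and observed that a mapping that changes dimension cannot be continuous in both directions. Rényi [2] later attached a dimension to probability distributions. His information dimension, and versions of it for processes, govern compressed sensing of memoryless and of suitably mixing sources [3], [4]. Geiger and Koch [5], [6] introduced the information dimension rate $d(\mathbf X)$ of a stationary process. For a Gaussian process with power spectral density (PSD) $S_{\mathbf X}$, they obtained

$$d(\mathbf X)=\int_{-1/2}^{1/2}\operatorname{rank}S_{\mathbf X}(\theta)\,d\theta .\tag{1}$$

They pointed out that (1) ignores where the signal power lies. Two independent half-band processes, for example, have the same rate as one white process. We ask whether processes with the same rate are in fact the same analog source.

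For the entropy rate, the corresponding question is answered by Ornstein's theorem: factors of independent and identically distributed (i.i.d.) processes are isomorphic if they have the same entropy rate [7]. All nonzero Gaussian processes with a PSD are such factors and have infinite entropy rate, so measurable codes do not distinguish them. Linear filters distinguish too much, since they cannot raise the rank of the PSD at any frequency.

In this work, we consider codes that amplify small Gaussian noise by at most a subpolynomial factor. Our main result is that such codes classify Gaussian processes with bounded PSDs exactly by (1). In particular, two independent half-band processes with bounded PSDs can be merged into one white process and separated again, stably, without a clock, a carrier, or shared randomness.

The closest earlier results concern other regularity classes. For finite-alphabet i.i.d. processes, entropy remains a complete invariant for finitary codes [8], but not for codes of finite expected length [9]. Gutman and Tsukamoto [10] embed minimal systems of small mean dimension continuously into spaces of band-limited signals; their maps need not be onto and do not produce a prescribed law. Analog codes with the optimal distortion exponent are known [11], but they act on synchronized blocks.

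The usual substitute for a clock in stationary coding is a marker event. However, noise of amplitude σ moves the indicator of a nontrivial event by at least a constant times $\sqrt\sigma$ in root mean square [12]. We therefore use no markers. A narrow band of the signal serves as a pilot and steers a unitary transformation of the rest, in the manner of a Feistel network [13]. The unitary is the polar part of an operator that depends holomorphically on the pilot. Holomorphy controls its derivative. Its small singular values are controlled by random regularization, an idea taken from random matrix theory [14], [15]; here the regularizing randomness is produced from the pilot itself.

## II. Notation and Preliminaries

### A. Notation

Time is discrete, and $\imath=\sqrt{-1}$. The Lebesgue measure of $E$ is $|E|$, and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. Constants $C, C_p$ may change from line to line.

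We denote by $\mathcal G$ the class of nonzero, centered, stationary, real-valued Gaussian processes with finitely many components and a bounded PSD. For a Gaussian process $\mathbf X$, an independent copy $\mathbf X'$, and $0<\sigma<1$, we write
$$\mathbf X^{(\sigma)}\triangleq\sqrt{1-\sigma^2}\,\mathbf X+\sigma\mathbf X'.$$
This process has the law of $\mathbf X$. For Gaussian Sobolev spaces, hypercontractivity, and the Poincaré inequality we refer to [16].

### B. Information Dimension Rate

The information dimension rate $d(\mathbf Y)$ of a stationary process is the limit, as $m\to\infty$, of the entropy rate of $\{\lfloor m\mathbf Y_t\rfloor\}$ divided by $\log m$. We write $\overline d(\mathbf Y)$ for the limit superior. Besides (1), which is [5, Th. 2], we use [5, Th. 1]: if $R_{\mathbf Y}(D)$ is the quadratic rate-distortion function per time step, then

$$\overline d(\mathbf Y)=\limsup_{D\downarrow0}\frac{2R_{\mathbf Y}(D)}{\log(1/D)}.\tag{2}$$

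### C. Stationary Operators

Let $\xi=\{\xi_{t,l}:t\in\mathbb Z,\ 1\le l\le K\}$ be i.i.d. proper complex Gaussian variables of unit variance. We call $\{\xi_{t,l}\}_t$ the $l$-th component of ξ. Let $(Tx)_t=x_{t+1}$.

A random operator $W=W(\xi)$ on $\ell^2(\mathbb Z;\mathbb C^K)$ is *stationary* if $W(T\xi)=TW(\xi)T^{-1}$. The essentially bounded stationary operators form a von Neumann algebra with the faithful trace
$$\tau(W)\triangleq\mathsf E[\operatorname{tr}W_{0,0}].$$
We use the associated spaces $L^p$, with norms $\|W\|_p=\tau(|W|^p)^{1/p}$, for which Hölder's inequality holds [17]. The space $L^2$ consists of the stationary random matrices with $\sum_t\mathsf E\|W_{0,t}\|_{\rm HS}^2<\infty$. These define closed operators for which the finitely supported vectors are a core.

An operator is *simple* if it has finitely many nonzero diagonals and its entries are bounded Lipschitz functions of finitely many $\xi_{t,l}$. Simple operators are dense in $L^p$ for $p<\infty$. A *band projection* is a filter with frequency response $\operatorname{diag}(\mathbf 1_{E_1},\dots,\mathbf 1_{E_K})$. Its trace is $\sum_l|E_l|$.

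Suppose that, given a σ-field that determines $W$, the sequence $x$ is centered, proper, and Gaussian with covariance $\Sigma\le I$. Then the series $(Wx)_t=\sum_{t'}W_{t,t'}x_{t'}$ converges in mean square, and $Wx$ is conditionally Gaussian with covariance $W\Sigma W^*$. By Jensen's inequality,

$$\|(Wx)_0\|_p\le C_p\|W\|_p,\qquad p\ge2.\tag{3}$$

Let $f=f(\xi)$ be a shift-commuting $\mathbb C^K$-valued process with $f_0$ in the Gaussian Sobolev space. Identifying $\mathbb C$ with $\mathbb R^2$, its Jacobian $J_f=(\partial f_t/\partial\xi_{t'})$ is a stationary operator, and $\|J_f\|_2^2=\mathsf E\|\nabla f_0\|^2$. The Hermite expansion gives

$$\|f_0(\xi)-f_0(\xi^{(\sigma)})\|_2\le C\sigma\|J_f\|_2.\tag{4}$$

By weak compactness, a bound on $\|J_f\|_p$, $2\le p<\infty$, passes to mean-square limits of $f_0$.

Finally, the *energy* of $W$ is $\mathcal E(W)\triangleq\sum_t\mathsf E\|\nabla W_{0,t}\|^2$. If Π is a band projection, and $W$ and $x=\Pi\xi$ depend on disjoint sets of components, then

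$$\|J_{Wx}\|_2^2\le C\bigl(\|W\|_2^2+\mathcal E(W)\bigr).\tag{5}$$

## III. Stable Codes

**Definition 1.** A *code* from $\mathbf X$ to $\mathbf Y$ is a measurable, shift-commuting map Φ such that $\Phi(\mathbf X)$ has the law of $\mathbf Y$. It is an *isomorphism* if some code from $\mathbf Y$ to $\mathbf X$ inverts it almost surely.

**Definition 2.** The *noise sensitivity* of a code defined on $\mathbf X\in\mathcal G$ is
$$\Delta_\Phi(\sigma)\triangleq\bigl\|\Phi(\mathbf X)_0-\Phi(\mathbf X^{(\sigma)})_0\bigr\|_2 .$$
The code is *stable* if $\Delta_\Phi(\sigma)=O(\sigma^\alpha)$ for every α < 1. A *stable isomorphism* is an isomorphism that is stable and has a stable inverse.

The Hermite expansion shows that $\Delta_\Phi(\sigma)^2$ is at least $\sigma^2$ times the output variance. Hence no nonconstant code has an exponent above one. The information dimension rate gives a second restriction.

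**Theorem 1.** *Let Φ be a code from $\mathbf X\in\mathcal G$ to a stationary process $\mathbf Y$ of finite variance. If $\Delta_\Phi(\sigma)=O(\sigma^\alpha)$ for some α > 0, then $\alpha\,\overline d(\mathbf Y)\le d(\mathbf X)$.*

*Proof:* Put $\mathbf Y=\Phi(\mathbf X)$ and fix σ. Choose $k$ and a Lipschitz function φ with $\|\mathbf Y_0-\varphi(\mathbf X_{-k}^k)\|_2\le\sigma^\alpha$. Let $\mathbf W=\mathbf X^{(\sigma)}+\kappa\mathbf Z$, where $\mathbf Z$ is independent white Gaussian noise, and let $\hat{\mathbf Y}_t=\varphi(\mathbf W_{t-k}^{t+k})$. For small κ > 0 we have $\|\mathbf Y_0-\hat{\mathbf Y}_0\|_2\le C\sigma^\alpha$, with $C$ independent of σ.

By data processing, $I(\mathbf Y_1^n;\hat{\mathbf Y}_1^n)\le I(\mathbf X;\mathbf W_{1-k}^{n+k})$. The formula for the differential entropy rate of a Gaussian process [18, Th. 7.10] then yields
$$R_{\mathbf Y}(C^2\sigma^{2\alpha})\le\frac12\int_{-1/2}^{1/2}\log\frac{\det(S_{\mathbf X}+\kappa^2I)}{\det(\sigma^2S_{\mathbf X}+\kappa^2I)}\,d\theta\le d(\mathbf X)\log\frac1\sigma ,$$
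where the last step uses (1). The claim follows from (2). ∎

## IV. Stable Isomorphisms of Gaussian Processes

Theorem 1 shows that $d$ is an invariant of stable isomorphism. The main result shows that there is no other invariant on $\mathcal G$.

**Theorem 2.** *Let $\mathbf X,\mathbf Y\in\mathcal G$. There is a stable isomorphism from $\mathbf X$ to $\mathbf Y$ if, and only if, $d(\mathbf X)=d(\mathbf Y)$.*

*Proof:* Necessity follows by applying Theorem 1 in both directions and letting α tend to one. For sufficiency, see Appendix A. ∎

The first corollary is a counterpart of Sinai's factor theorem.

**Corollary 1.** *Let $\mathbf X,\mathbf Y\in\mathcal G$. There is a stable code from $\mathbf X$ to $\mathbf Y$ if, and only if, $d(\mathbf X)\ge d(\mathbf Y)$.*

*Proof:* Necessity is Theorem 1. For sufficiency, pass $\mathbf X$ through an ideal low-pass filter whose cutoff reduces (1) to $d(\mathbf Y)$. Filtering commutes with $\mathbf X\mapsto\mathbf X^{(\sigma)}$, so Theorem 2 applies. ∎

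The second corollary concerns additive white Gaussian noise $\mathbf Z$.

**Corollary 2.** *Let $\mathbf X,\mathbf Y\in\mathcal G$ satisfy $d(\mathbf X)=d(\mathbf Y)$, and suppose that the nonzero eigenvalues of $S_{\mathbf Y}$ are at least μ > 0. There is an isomorphism Φ from $\mathbf X$ to $\mathbf Y$, not depending on σ, such that $\mathbf X_0$ can be estimated from $\Phi(\mathbf X)+\sigma\mathbf Z$ with mean-square error $O(\sigma^{2-\varepsilon})$ for every ε > 0.*

*Proof:* Take Φ from Theorem 2. Filter the observation by the projection $\Pi(\theta)$ onto the range of $S_{\mathbf Y}(\theta)$, and add independent Gaussian noise with PSD $\sigma^2(S_{\mathbf Y}/\mu-\Pi)$. After rescaling, this gives $\mathbf Y^{(\sigma')}$ with $\sigma'\le\sigma/\sqrt\mu$. Now apply $\Phi^{-1}$. ∎

## V. Operators Generated by a Pilot

This section constructs the operators used in the proof of Theorem 2. Fix sets $E_a,E_b$ of positive measure. Let $P_a$ and $P_b$ be the band projections onto $E_a$ in the first component and onto $E_b$ in the second. The *pilots* are $a=P_a\xi$ and $b=P_b\xi$, regarded as scalar processes.

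The process $\{a_t^\nu\}$ has PSD $\nu!\,\mathbf 1_{E_a}^{*\nu}$, where the convolution is on the circle. Since $\mathbf 1_{E_a}*\mathbf 1_{E_a}$ is continuous and positive on an arc, this PSD is continuous and everywhere positive for large ν. Fix one ν that works for both pilots.

A bounded filter turns $\{a_t^\nu\}$ into a process $g$ with
$$\mathsf E[g_t\bar g_{t'}]=\mathbf 1\{t=t'\},\qquad \mathsf E[g_tg_{t'}]=0.$$
Each $g_t$ lies in $\mathcal H_\nu$, the mean-square closure of the homogeneous holomorphic polynomials of degree ν in ξ. The Jacobian $J_g$ is a product of two bounded filters and $\operatorname{diag}(\nu a_t^{\nu-1})$, so it belongs to every $L^p$, $p<\infty$. The same construction applies to $b$.

Let $\mathcal J_n=\{\pm3,\dots,\pm3^n\}$. A *scrambler* built from a pilot is a stationary matrix whose nonzero entries are

$$G_{(t,l),(t+j,l')}=\frac1{\sqrt{2nM}}\sum_{i=1}^M g_{t+N(j,l,l',i)},\qquad j\in\mathcal J_n .\tag{6}$$

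The $2nMK^2$ delays $N(\cdot)$ are distinct and at least $10\cdot3^n$, and consecutive delays have ratio at least 4. An operator is *admissible of weight* $w$ if it has the form
$$A=\sum_kc_k\Pi_k'G_k\Pi_k,\qquad \sum_k|c_k|\le w<\infty,$$
with scramblers $G_k$ and band projections $\Pi_k,\Pi'_k$. The entries of such an operator lie in $\mathcal H_\nu$. We write $\partial_h$ for the derivative with respect to ξ in the direction $h$.

**Lemma 1.** *Let $p$ be an even integer.*

1. *Every scrambler satisfies $\|G\|_p\le C_p$.*
2. *Let $A$ be admissible of weight $w$, and let $B,B'$ be bounded stationary operators. Let $x=\Pi\xi$ depend only on components on which $A,B,B'$ do not depend. Then the stationary operators $h\mapsto B(\partial_hA)B'x$ and $h\mapsto B(\partial_hA)^*B'x$ have $L^p$ norm at most $C_p\,w\,\|B\|_{2p}\|B'\|_{4p}$.*

*The constants do not depend on the parameters in (6).*

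*Proof:* Let $Z_i$ be stationary block-diagonal operators, and let $N_i$ be positive integers with $N_{i+1}\ge3N_i$. Expand $\|\sum_iZ_iT^{N_i}\|_p^p$ as a trace. Only products with total shift zero contribute, and Hölder's inequality bounds each of them. Hence

$$\Bigl\|\sum_iZ_iT^{N_i}\Bigr\|_p^p\le\int_0^1\Bigl|\sum_i\|Z_i\|_p\,e^{\imath2\pi N_i\theta}\Bigr|^pd\theta\le C_p\Bigl(\sum_i\|Z_i\|_p^2\Bigr)^{p/2}.\tag{7}$$

The last step is the equivalence of $L^p$ norms for lacunary series [19, Ch. V, §8]. The same bound holds for negative shifts.

The entries (6) have variance $1/(2n)$, so by hypercontractivity their $L^p$ norms are at most $C_p/\sqrt n$. Part 1 follows by applying (7) to the positive and to the negative diagonals.

For part 2, it suffices to treat $A=\Pi_1'G\Pi_1$. Put $z=\Pi_1B'x$, so that $\|z_0\|_{4p}\le C_p\|B'\|_{4p}$ by (3). By (6), the operator $h\mapsto(\partial_hG)z$ equals $(\sum_iZ_iT^{N_i})J_g$. The sum runs over the delays, and each $Z_i$ multiplies by a shifted component of $z/\sqrt{2nM}$. By (7), this sum has $L^{4p}$ norm at most $C_p\|z_0\|_{4p}$. Hölder's inequality gives the claim. For the adjoint, $g$ is conjugated and the shifts become $N(j,l,l',i)-j$, whose consecutive ratios are still at least 3. ∎

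The next lemma shows that scramblers connect orthogonal subspaces with few small singular values, even when the two subspaces have equal trace. For $A=QAP$ with stationary projections $P,Q$, define
$$\mathcal N_A(s)\triangleq\min\{\tau(P),\tau(Q)\}-\tau\bigl(\mathbf 1_{(s,\infty)}(|A|)\bigr).$$

**Lemma 2.** *Let $P,Q$ be stationary projections with $PQ=0$, and choose either pilot. There is an operator $\Gamma=\sum_kc_kG_k$, with $\sum_k|c_k|\le1$ and scramblers built from that pilot, such that $A=Q\Gamma P$ satisfies*
$$\mathcal N_A(s)=O(s^{1/12}),\qquad s\downarrow0 .$$
*If $\tau(P)\ne\tau(Q)$, then Γ can be chosen so that $\mathcal N_A(s)=O(s^m)$ for every $m$.*

*Proof:* See Appendix B. ∎

The last lemma is where holomorphy is used. Its bound does not depend on the size of $A$.

**Lemma 3.** *Let $A=\Pi'A\Pi$ be admissible, where $\Pi,\Pi'$ are band projections with $\Pi\Pi'=0$. Then, for every $s>0$,*
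$$\mathcal E\bigl((A+A^*-\imath s)^{-1}\bigr)\le\frac{4\nu K}{s^2}.$$

*Proof:* Let $\partial_k,\bar\partial_k$ be the Wirtinger derivatives in the coordinate $\xi_k$, $k=(t,l)$. Let $\sum'_k$ denote summation over the $K$ coordinates at time zero. By stationarity,
$$\mathcal E(W)=2\sum\nolimits'_k\mathsf E\bigl[\|\partial_kW\|_{\rm HS}^2+\|\bar\partial_kW\|_{\rm HS}^2\bigr].$$

Since the entries of $A$ lie in $\mathcal H_\nu$, changing one coordinate changes $A$ by a polynomial with Hilbert–Schmidt coefficients, and $\mathcal E(A)<\infty$. Thus $\mathcal R=(A+A^*-\imath s)^{-1}$ is smooth in each coordinate, with
$$\partial_k\mathcal R=-\mathcal R(\partial_kA)\mathcal R,\qquad\bar\partial_k\mathcal R=-\mathcal R(\partial_kA)^*\mathcal R.$$
Put $R=\Pi(A^*A+s^2)^{-1}$ and $R'=\Pi'(AA^*+s^2)^{-1}$. Since $\mathcal R$ is normal and $\mathcal R^*\mathcal R=(A^*A+AA^*+s^2)^{-1}$, we obtain

$$\mathcal E(\mathcal R)=4\sum\nolimits'_k\mathsf E\operatorname{tr}\bigl[(\partial_kA)^*R'(\partial_kA)R\bigr]<\infty.\tag{8}$$

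For $f\in\mathcal H_\nu$ and φ in the Gaussian Sobolev space,
$$\nu\,\mathsf E[\bar f\varphi]=\sum_k\mathsf E\bigl[\overline{\partial_kf}\,\partial_k\varphi\bigr].$$
For polynomials $f$, this follows from Euler's identity $\nu f=\sum_k\xi_k\partial_kf$ and Gaussian integration by parts, because $\overline{\partial_kf}$ is antiholomorphic. The general case follows by approximation.

Apply this identity to corresponding entries of $A$ and $AR=\Pi'\mathcal R\Pi$, and sum over the rows at time zero. Since $\partial_k(A^*)=0$, we have $\partial_k(AR)=s^2R'(\partial_kA)R$. Stationarity therefore gives
$$s^2\sum\nolimits'_k\mathsf E\operatorname{tr}\bigl[(\partial_kA)^*R'(\partial_kA)R\bigr]=\nu\,\tau(A^*AR)\le\nu K .$$
Together with (8), this proves the lemma. ∎

## VI. Conclusion

We showed that multivariate Gaussian processes with bounded PSDs are classified up to stable isomorphism by their information dimension rate, and that stable codes order them by this rate.

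The codes constructed here are noncausal and have infinite memory. Their stability refers to independent Gaussian noise, not to worst-case perturbations. We do not know whether $O(\sigma^\alpha)$ for all α < 1 can be improved to $O(\sigma)$. We also do not know whether the exponent $d(\mathbf X)/d(\mathbf Y)$ allowed by Theorem 1 can always be approached when $d(\mathbf X)<d(\mathbf Y)$.

## Appendix A: Proof of the Main Result

Let $d(\mathbf X)=d(\mathbf Y)=d$. We split each process into a pilot and a payload. Each pilot is embedded smoothly into the payload of the other process, which is possible because the payload has strictly larger dimension. The remaining subspaces have equal dimension and are matched by a unitary, which we approximate using Lemma 3.

### A. Reduction to Band Projections

On $(0,1/2)$, choose a measurable eigendecomposition $S_{\mathbf X}=\sum_l\mu_lw_lw_l^*$, and let $E_l=\{\theta\in(0,1/2):\mu_l(\theta)>0\}$. The filters $\mathbf 1_{E_l}\mu_l^{-1/2}w_l^*$ turn $\mathbf X$ into independent proper complex Gaussian processes with PSDs $\mathbf 1_{E_l}$. By (1), $\sum_l|E_l|=d/2$.

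The process $\mathbf X$ is recovered by applying the filters $\mu_l^{1/2}w_l$, summing, and taking twice the real part. Both maps commute with $\mathbf X\mapsto\mathbf X^{(\sigma)}$. The second is bounded, so it increases mean-square errors by at most a constant factor. The same holds for $\mathbf Y$, and it suffices to treat the complex processes.

From one component of each process, split off a band of the same small measure $e<d/4$. Call these bands $E_a$ and $E_b$. For suitable $K$, the two processes then have the laws of
$$(a,x)=(P_a\xi,P_x\xi)\qquad\text{and}\qquad(b,y)=(P_b\xi,P_y\xi).$$
Here $P_a,P_b,P_x,P_y$ are band projections on disjoint sets of components, and
$$\tau(P_a)=\tau(P_b)=e<d/2-e=\tau(P_x)=\tau(P_y).$$

### B. Definition of the Code

Lemma 2 provides
$$A_1=P_b\Gamma_1(a)P_x,\qquad A_2=P_y\Gamma_2(b)P_a,$$
such that $\mathcal N_{A_1}$ and $\mathcal N_{A_2}$ vanish faster than every power of $s$. Consequently, for every $p<\infty$,

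$$\|(A_1A_1^*)^{-1}\|_p<\infty,\qquad\|(A_2^*A_2)^{-1}\|_p<\infty,\tag{9}$$

where the inverses are taken on the ranges of $P_b$ and $P_a$. Let $V_1(a)$ and $V_2(b)$ be the polar parts of $A_1^*$ and $A_2$. Then $V_1^*V_1=P_b$ and $V_2^*V_2=P_a$.

The projections
$$P(a)=P_x-V_1V_1^*,\qquad Q(b)=P_y-V_2V_2^*$$
both have trace $d/2-2e$. A third application of Lemma 2 gives $A_3=Q\Gamma_3(a)P$ with $\mathcal N_{A_3}(s)=O(s^{1/12})$. Since τ is faithful, its polar part $U(a,b)$ satisfies $U^*U=P$ and $UU^*=Q$.

The code maps $(a,x)$ to

$$b=V_1(a)^*x,\qquad y=V_2(b)a+U(a,b)r,\qquad\text{where } r=P(a)x .\tag{10}$$

Given $a$, the sequences $b$ and $r$ in (10) are independent and Gaussian, with covariances $P_b$ and $P(a)$. Thus $b$ has the required law and is independent of $a$. Given $(a,b)$, the sequence $Ur$ is Gaussian with covariance $Q(b)$, which does not depend on $a$. Given $b$, the two terms of $y$ are therefore independent and Gaussian, with covariances $V_2V_2^*$ and $Q$. These sum to $P_y$, so $(b,y)$ has the required law.

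The same covariance computation gives $V_2(b)^*y=a$ and $Q(b)y=Ur$. Hence (10) is inverted by

$$a=V_2(b)^*y,\qquad x=V_1(a)b+U(a,b)^*\bigl(Q(b)y\bigr).\tag{11}$$

It remains to prove stability. In Subsections C and D, the symbols $a,b,x$ again denote the independent processes $P_a\xi,P_b\xi,P_x\xi$.

### C. Smoothness of the Pilot Exchange

Write $B=A_1^*$, $R_s=P_b(B^*B+s^2)^{-1}$, and $R'_s=P_x(BB^*+s^2)^{-1}$. The contractions
$$V_{1,\eta}=\frac2\pi\int_\eta^{1/\eta}BR_s\,ds$$
converge to $V_1$ in $L^2$ as $\eta\downarrow0$. Moreover,

$$\partial_h(BR_s)=s^2R_s'(\partial_hB)R_s-BR_s(\partial_hB)^*BR_s .\tag{12}$$

We have $\|s^2R'_s\|_\infty\le1$ and $|BR_s|^2\le R_s$. By (9), $\|R_s\|_p\le C_p\min\{1,s^{-2}\}$. Thus the bound of Lemma 1 for either term of (12), or for its adjoint, is at most $C_p\min\{1,s^{-2}\}$, which is integrable in $s$. This remains true after multiplication by contractions on either side.

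Define
$$\Psi(\xi)\triangleq\xi+(V_1+V_1^*-V_1V_1^*-P_b)(P_b+P_x)\xi .$$
Replace $V_1$ by $V_{1,\eta}$ and apply the product rule. The preceding bound shows that the Jacobian is bounded in $L^p$, uniformly in η. The same argument applies to $V_2$. Passing to the limit, we obtain

$$\|J_\Psi\|_p<\infty,\qquad\|J_{V_2(b)a}\|_p<\infty,\qquad p<\infty.\tag{13}$$

The map Ψ fixes the first component. Given that component, it acts on the others as the unitary that exchanges the ranges of $P_b$ and $V_1$. Hence $\Psi(\xi)$ has the law of ξ. Moreover, Ψ leaves $a$ and $P(a)x$ unchanged and replaces $b$ by $V_1^*x$. With
$$f(\xi)\triangleq U(a,b)x=U(a,b)\bigl(P(a)x\bigr),$$
the output of the code (10) is therefore

$$\bigl(b,\ V_2(b)a+f\bigr)\circ\Psi .\tag{14}$$

### D. Approximation of the Unitary

Lemma 3 does not apply to $A_3$, because $P$ and $Q$ are not holomorphic in the pilots. We instead obtain $A_3$ from an admissible operator with a large parameter. Let
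$$H'=P_y\Gamma_3P_x+(P_y\Gamma_3P_x)^*,\qquad H''=A_1+A_2+(A_1+A_2)^*,$$
and let $\mathcal R_\lambda(s)=(H'+\lambda H''-\imath s)^{-1}$.

The operator $P_y\Gamma_3P_x+\lambda(A_1+A_2)$ is admissible of weight $1+2\lambda$. It maps the range of $P_a+P_x$ into that of $P_b+P_y$. Lemma 3 gives

$$\mathcal E(\mathcal R_\lambda(s))^{1/2}\le C/s\qquad\text{for all }\lambda,s>0.\tag{15}$$

Let $\Pi_0$ be the projection onto the kernel of $H''$. Then $\Pi_0P_x=P$ and $\Pi_0P_y=Q$, so $\Pi_0H'\Pi_0=A_3+A_3^*$. By (9), the inverse of $H''$ on the range of $I-\Pi_0$ belongs to every $L^p$, $p<\infty$. From
$$\lambda H''\mathcal R_\lambda=I-(H'-\imath s)\mathcal R_\lambda$$
and Hölder's inequality, we get $\|(I-\Pi_0)\mathcal R_\lambda\|_4\le C(1+1/s)/\lambda$. Multiplying the same identity by $\Pi_0$ gives
$$(A_3+A_3^*-\imath s)\Pi_0\mathcal R_\lambda=\Pi_0-\Pi_0H'(I-\Pi_0)\mathcal R_\lambda .$$
It follows that

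$$\bigl\|\mathcal R_\lambda(s)-\Pi_0(A_3+A_3^*-\imath s)^{-1}\bigr\|_2\le C(1+1/s)^2/\lambda .\tag{16}$$

For $0<\eta<1/2$, set $\lambda=\eta^{-2}$ and
$$W_\eta\triangleq\frac2\pi\int_\eta^{1/\eta}P_y\mathcal R_\lambda(s)P_x\,ds,\qquad f_\eta\triangleq W_\eta x .$$
By (16), $W_\eta$ is within $C\eta$ in $L^2$ of $\frac2\pi\int_\eta^{1/\eta}A_3(A_3^*A_3+s^2)^{-1}ds$. For $u>0$,
$$0\le1-\frac2\pi\int_\eta^{1/\eta}\frac{u\,ds}{u^2+s^2}\le\min\{1,\ \eta/u+\eta u\}.$$
Splitting the spectrum of $|A_3|$ at $\sqrt\eta$, we obtain

$$\|U-W_\eta\|_2^2\le C\bigl(\mathcal N_{A_3}(\sqrt\eta)+\eta\bigr)\le C\eta^{1/24}.\tag{17}$$

By (5) and (15), $\|J_{f_\eta}\|_2\le C\log(1/\eta)$. On the other hand,
$$\partial_h\mathcal R_\lambda=-\mathcal R_\lambda\,\partial_h(H'+\lambda H'')\,\mathcal R_\lambda,\qquad\|\mathcal R_\lambda\|_\infty\le1/s,$$
so Lemma 1 gives $\|J_{f_\eta}\|_4\le C\eta^{-3}$. By interpolation, for every ε > 0 there is a $p>2$ such that

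$$\|J_{f_\eta}\|_p\le C_\varepsilon\eta^{-\varepsilon}.\tag{18}$$

### E. Stability

Replace $f$ by $f_\eta$ in (14). Since Ψ preserves the law of ξ, (3) and (17) show that this changes the output by $O(\eta^{1/48})$ in root mean square. By (13), (18), and Lemma 4 in Appendix B, the modified output has a Jacobian of $L^2$ norm at most $C_\varepsilon\eta^{-\varepsilon}$. Thus, by (4), the code (10) satisfies
$$\Delta(\sigma)\le C\eta^{1/48}+C_\varepsilon\,\sigma\,\eta^{-\varepsilon}.$$
Choosing $\eta=\sigma^{48}$ gives $\Delta(\sigma)=O(\sigma^{1-48\varepsilon})$. The code does not depend on η or ε, so it is stable.

The inverse (11) has the same form as (10), with $(a,x,V_1,P)$ and $(b,y,V_2,Q)$ interchanged and $U$ replaced by $U^*$. The bounds (9), (15), and (17) and Lemma 1 are unchanged under this interchange and under taking adjoints. The same argument, with $W_\eta^*$ in place of $W_\eta$, shows that (11) is stable. This completes the proof. ∎

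## Appendix B: Auxiliary Results

### A. Proof of Lemma 2

Let $\gamma=|\tau(Q)-\tau(P)|$. We first prove a statement at one scale.

*Claim.* Let $A_0=QA_0P\in L^2$, let $c,s\in(0,1]$, and let $m\ge1$. There is a scrambler $G$ such that $A=A_0+cQGP$ satisfies

$$\mathcal N_A(s)\le\begin{cases}C(s/c)^{2/3},&\gamma=0,\\ C_{m,\gamma}(s/c)^{2m},&\gamma>0.\end{cases}\tag{19}$$

The constants do not depend on $A_0,c,s$.

We prove (19) first for a Gaussian matrix $G$, independent of ξ, with i.i.d. proper entries of variance $1/(2n)$ on the diagonals $\mathcal J_n$. By (7), it too satisfies $\|G\|_p\le C_p$. Assume $\tau(P)\le\tau(Q)$. Otherwise, apply the argument to $A^*$; the Gaussian matrices $G$ and $G^*$ have the same law. Put
$$R=P(A^*A+s^2)^{-1},\qquad R'=Q(AA^*+s^2)^{-1},\qquad r_i=\tau(R^i).$$Then

$$\mathcal N_A(s)\le(2s^2)^ir_i,\qquad\tau(s^2R')=s^2r_1+\gamma .\tag{20}$$

*Step 1: Truncation.* We have $R^i=P(H^2+s^2)^{-i}$ with $H=A+A^*$. By the resolvent identity, the map $H\mapsto(H^2+s^2)^{-i}$ is Lipschitz both in $L^2$ and in the Hilbert–Schmidt norm.

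Approximate $A_0$ in $L^2$, and $P,Q$ in $L^8$, by simple operators $\tilde A_0,\tilde P,\tilde Q$. Then obtain $\tilde G$ by truncating the entries of $G$ radially at modulus $\Lambda/\sqrt{2n}$. Let $\tilde H$ be the sum of $\tilde A_0+c\tilde Q\tilde G\tilde P$ and its adjoint, and let $\tilde R_i=\tilde P(\tilde H^2+s^2)^{-i}$.

We have $\|G\|_4\le C$ and $\|G-\tilde G\|_2\le C/\Lambda$. Hence $\|R^i-\tilde R_i\|_2$ can be made arbitrarily small, uniformly over all scramblers and all the Gaussian matrices.

*Step 2: Self-averaging.* We show that, for the Gaussian matrices,

$$\Bigl\|\frac1{2n}\sum_{j\in\mathcal J_n}\operatorname{tr}(R^i)_{j,j}-r_i\Bigr\|_2\to0,\qquad n\to\infty .\tag{21}$$

By Step 1, it suffices to prove the corresponding statement for $\tilde R_i$. Regard $\tilde R_i$ as a function of ξ and of the standard Gaussian variables $\sqrt{2n}\,G$.

A finitely supported change of these variables, of Euclidean norm δ, changes $\tilde G$ and each simple operator by at most $C\delta$ in Hilbert–Schmidt norm. The rows and columns of $\tilde G$ have norm at most $\Lambda\sqrt K$, and the simple operators have a fixed number of diagonals. Therefore $\tilde H$ and $\tilde R_i$ also change by at most $C\delta$, with $C$ independent of $n$. By the Cauchy–Schwarz inequality, the average in (21) then changes by at most $C\delta/\sqrt n$. The Gaussian Poincaré inequality proves (21).

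*Step 3: Integration by parts.* Let ∂ be the Wirtinger derivative in one entry of $G$. Since $\partial R=-RA^*(\partial A)R$,
$$\partial(AR^i)=s^2R'(\partial A)R^i-\sum_{k=2}^iAR^kA^*(\partial A)R^{i+1-k}.$$
Gaussian integration by parts gives
$$\frac1c\,\tau(G^*AR^i)=\langle s^2R',R^i\rangle-\sum_{k=2}^i\langle AR^kA^*,R^{i+1-k}\rangle,$$
where
$$\langle B,B'\rangle\triangleq\mathsf E\Bigl[\operatorname{tr}B_{0,0}\cdot\frac1{2n}\sum_{j\in\mathcal J_n}\operatorname{tr}B'_{j,j}\Bigr].$$
The operators in these brackets are bounded uniformly in $n$. By (21), each bracket therefore equals $\tau(B)\tau(B')+o(1)$.

Next, $\tau(AR^kA^*)\le r_{k-1}$. Since $|AR^i|\le R^{i-1/2}$, Hölder's inequality gives
$$|\tau(G^*AR^i)|\le\|G\|_{2i}\,r_i^{1-1/(2i)}.$$
Using (20), we obtain, for large $n$ and all $i\le m$,

$$(s^2r_1+\gamma)\,r_i\le\sum_{k=1}^{i-1}r_kr_{i-k}+\frac{C_i}c\,r_i^{1-1/(2i)}+1 .\tag{22}$$

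If γ = 0, take $i=1$. Either $r_1\le1$, or $s^2r_1^{3/2}\le C/c$. In both cases, $s^2r_1\le C(s/c)^{2/3}$. If γ > 0, induction on $i$ in (22) gives $r_i\le C_{i,\gamma}c^{-2i}$. By (20), this proves (19) for the Gaussian matrix. It does so with larger constants even if each $r_i$ is increased by one.

*Step 4: Passage to a scrambler.* Fix this $n$. The process $g$ is a shift-commuting function of the i.i.d. sequence ξ. As the delays in (6) and their differences tend to infinity, the delayed copies of $g$ thus converge in law, jointly with ξ, to independent copies that are independent of ξ.

Now let $M\to\infty$. By the central limit theorem and the covariance structure of $g$, there is a sequence of scramblers for which the finite-dimensional distributions of $(\xi,G)$ converge to those of the Gaussian model.

For fixed $n$, the operators $\tilde H$ of Step 1 are uniformly bounded. Hence $\tau(\tilde R_i)$ is uniformly approximated by traces of $\tilde P$ times polynomials in $\tilde H$. Each such trace is the expectation of a bounded continuous function of finitely many coordinates of $(\xi,G)$. Therefore $\tau(\tilde R_i)$ converges to its Gaussian value, and by Step 1 so does $r_i$. This proves the claim.

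*Step 5: All scales.* Let $c_k=2^{-4^k}$ and $s_k=c_k^2$ for $k\ge1$. Starting from $A^{(0)}=0$, use the claim at $(c,s)=(c_k,s_k)$ to define
$$A^{(k)}=A^{(k-1)}+c_kQG_kP .$$
If γ = 0, then $\mathcal N_{A^{(k)}}(s_k)\le Cs_k^{1/3}$. If γ > 0, let $m=m_k$ tend to infinity so slowly that $C_{m_k,\gamma}\le1/s_k$ for large $k$. Then $\mathcal N_{A^{(k)}}(s_k)\le s_k^{m_k-1}$.

Let $\Gamma=\sum_kc_kG_k$ and $A=Q\Gamma P$. By Lemma 1, $\|A-A^{(k)}\|_p\le C_pc_{k+1}=C_ps_k^2$. We use the inequality [17]
$$\tau\bigl(\mathbf 1_{(s,\infty)}(|B+B'|)\bigr)\le\tau\bigl(\mathbf 1_{(s/2,\infty)}(|B|)\bigr)+\tau\bigl(\mathbf 1_{(s/2,\infty)}(|B'|)\bigr).$$
Together with Markov's inequality, it gives, for every even $p$,
$$\mathcal N_A(s_k/2)\le\mathcal N_{A^{(k)}}(s_k)+C_ps_k^p .$$
Finally, if $s_{k+1}/2\le s\le s_k/2$, then $s_k\le(2s)^{1/4}$. Both assertions of Lemma 2 follow, because $\mathcal N_A$ is nondecreasing. ∎

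### B. A Chain Rule

**Lemma 4.** *Let $f$ and Ψ be shift-commuting processes as in Section II-C, and suppose that $\Psi(\xi)$ has the law of ξ. Suppose that $J_f\in L^p$ and $J_\Psi\in L^q$, where $p,q<\infty$ and $1/p+1/q=1/2$. Then $(f\circ\Psi)_0$ is in the Gaussian Sobolev space, and*
$$\|J_{f\circ\Psi}\|_2\le\|J_f\|_p\,\|J_\Psi\|_q .$$

*Proof:* If $f_0$ is a smooth, compactly supported function of finitely many coordinates, then $J_{f\circ\Psi}=(J_f\circ\Psi)J_\Psi$. The claim follows from Hölder's inequality, since composition with Ψ preserves $L^p$ norms. By Sobolev approximation in finite dimension, it extends to every $f_0$ that depends on finitely many coordinates.

In general, define
$$f^{(n)}_t=\frac1n\sum_{\mathcal I\ni t}\mathsf E[f_t\mid\xi_{\mathcal I}],$$
where $\mathcal I$ ranges over the integer intervals of length $n$. Then $f_0^{(n)}$ depends on finitely many coordinates and converges to $f_0$ in mean square.

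The Jacobian of $f^{(n)}$ is an average of $n$ block-diagonal operators, one for each partition of $\mathbb Z$ into intervals of length $n$. Their blocks are $\mathsf E[\mathbf 1_{\mathcal I}J_f\mathbf 1_{\mathcal I}\mid\xi_{\mathcal I}]$. By Jensen's inequality,
$$\frac1n\,\mathsf E\operatorname{tr}\bigl|\mathsf E[\mathbf 1_{\mathcal I}J_f\mathbf 1_{\mathcal I}\mid\xi_{\mathcal I}]\bigr|^p\le\frac1n\,\mathsf E\operatorname{tr}\bigl(\mathbf 1_{\mathcal I}|J_f|^p\mathbf 1_{\mathcal I}\bigr)=\|J_f\|_p^p .$$
The triangle inequality for $T^n$-stationary operators, with the trace normalized per time step, now gives $\|J_{f^{(n)}}\|_p\le\|J_f\|_p$. Thus the asserted bound holds for $f^{(n)}\circ\Psi$. It passes to the mean-square limit $f\circ\Psi$. ∎
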